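# Reconnaissance Games with Arbitrary Missions and Faster Defenders: The Sharp Gap Between Open-Loop and Feedback Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies games in which an Intruder of unit speed must complete a mission, such as visiting a target region and then retreating, while avoiding finitely many faster Defenders. The agents have simple motion in $\mathbb R^n$, and a mission may be any set of paths of finite duration. Such games are often treated in open loop, as if the Defenders knew the Intruder's path beforehand. We show that a Defender of speed $\alpha>1$, using an explicit rule that does not depend on the mission, captures every path that a Defender of speed
$$\beta(\alpha)=\sqrt{\alpha/\operatorname{artanh}(1/\alpha)}$$
could capture with such foreknowledge. The feedback Value therefore lies between two open-loop Values. The speed $\beta(\alpha)$ cannot be increased, even for missions that consist of visiting finitely many finite sets in order. We also give a necessary and sufficient winning condition in terms of finite trees of paths. Lastly, we consider the two-phase game when the complement of the target is connected and contains the Intruder's initial position and the retreat region. The open-loop solution is exact for all such data if and only if that complement is convex.

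## I. Introduction

In a reconnaissance task, the success of an intruder depends on its whole path. It has to visit certain places, perhaps in a given order or for a given time, and then escape. A tractable approach is to look for a single path that no defender can intercept. This is conservative, because real defenders do not know which path will be taken, and the intruder can postpone its choice until they have committed themselves. This paper determines how much that freedom can be worth.

*Literature review*: Games against faster pursuers whose payoff depends only on the evader's final position are well understood. Their solution is given by the dominance regions of Isaacs [2]. See [3], [4] for point capture, [5] for several pursuers and nonconvex terminal costs, and [6] for pursuers acting in discrete time.

Less is known about games with several stages. Plante (1972; see [1]) studied an open-loop solution of the reconnaissance game with a point target. Lee and Bakolas [1] treated one defender with half-planar target and retreat regions. They fixed a retreat point, optimized over it, and checked that the resulting open-loop Value satisfies the Hamilton–Jacobi–Isaacs equation. The related capture-the-flag game is studied in [7], [8]. For many defenders and several stages, Takei et al. [9] and Zhou et al. [10] adopt the open-loop formulation because it reduces the game to path planning. Their solutions certify wins for the intruder. We know of no earlier sharp converse valid for general missions.

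Several ideas below have classical sources. Staying on a ray through the evader is line-of-sight guidance, and is also the lion's radial strategy in the lion-and-man problem [11]. Stepping to the side of that ray away from the pursuer is Besicovitch's reply [11]. Breakwell [12] found that curved radial motions, of the kind used in Section V, are optimal for a faster lion in a circular arena. Trading speed against foreknowledge is an idea from online scheduling [13]. The convex duality in Section III is related to Pontryagin's alternating integral [14] and to stochastic program synthesis [15].

*Statement of contributions*: All results concern simple motion and Defenders strictly faster than the Intruder.

1. In $\mathbb R^n$, for every mission and any number of Defenders, a feedback win against speeds $\alpha_j$ implies an open-loop win against speeds $\beta(\alpha_j)$ (Theorem 3). The function $\beta$ is optimal for every $\alpha>1$ when the number of stages is unrestricted (Theorem 4). This is the main result.
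2. Every such game is determined, and the winner is characterized by a variational condition on finite trees of paths (Theorem 1).
3. In the two-phase game, suppose that the complement of the target is connected and contains the initial position and the retreat region. Then the open-loop solution is exact for all such data precisely when this complement is convex (Theorem 2). This extends the Value formula of [1] to several Defenders and nonconvex retreat regions.
4. The speed $\beta(\alpha)$ remains valid in CAT(0) spaces, such as simple polygons. Over all geodesic spaces, the optimal speed for $\alpha>2$ is $\alpha-2$ (Theorem 5).

*Outline*: Section II defines the game. Section III gives the winning condition, and Section IV treats the two-phase game. Section V proves the main result. Section VI contains examples, and Section VII concludes.

## II. Problem Formulation

The Intruder $I$ and the Defenders $D_1,\dots,D_N$ move in $\mathbb R^n$, $n\ge2$, along Lipschitz trajectories with
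$$|\dot I|\le1,\quad I(0)=I^0,\qquad |\dot D_j|\le\alpha_j,\quad D_j(0)=D_j^0,$$
where $\alpha_j>1$. Capture occurs when $|I-D_j|\le\ell_j$ for some $j$, where $\ell_j\ge0$.

A *route* is a 1-Lipschitz map $\gamma:[0,t_\gamma]\to\mathbb R^n$ with $\gamma(0)=I^0$ and $t_\gamma<\infty$. A *mission* $\mathcal M$ is any set of routes. The Intruder succeeds if it traces some $\gamma\in\mathcal M$ without capture on $[0,t_\gamma]$. Ordered or moving targets, observation times, deadlines and turning constraints on the Intruder can all be expressed in this way.

A *strategy* of the Defenders assigns admissible trajectories $D_j^\gamma$ on $[0,t_\gamma]$ to each $\gamma\in\mathcal M$. It must be nonanticipative: if two routes agree on $[0,t]$, so do the responses. *The Defenders win* if some strategy captures every route of $\mathcal M$.

A *finite plan* of the Intruder uses finitely many routes of $\mathcal M$. At finitely many fixed times, the Intruder observes the Defenders' positions and selects one of these routes that is consistent with its past. *The Intruder wins* if some finite plan succeeds against all Defender trajectories. Playing a plan against a strategy, one interval at a time, shows that the two sides cannot both win.

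A route is *safe against the speeds* $c=(c_1,\dots,c_N)$ if
$$|\gamma(t)-D_j^0|>c_jt+\ell_j\qquad\text{for all } j \text{ and all } t\in[0,t_\gamma].\tag{1}$$
Defenders with these speeds cannot capture such a route even if they know it in advance. The open-loop method looks for a route of $\mathcal M$ that is safe against $\alpha=(\alpha_1,\dots,\alpha_N)$.

For a payoff $J$ on routes, which the Intruder minimizes, define
$$V=\inf\{d\in\mathbb R:\text{the Intruder wins }\{J\le d\}\},\qquad V^{\rm ol}(c)=\inf\{J(\gamma):\gamma\text{ is safe against }c\}.$$
By Theorem 1 below, the Defenders win $\{J\le d\}$ for every $d<V$. Thus $V$ is the Value of the game in which capture costs $+\infty$.

**Remark 1.** Unlike [1], we award a capture at the final instant to the Defenders. Target and retreat regions do not obstruct motion, and the retreat region protects the Intruder only once its mission is complete.

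## III. Exact Winning Condition

Let $\mathcal F$ be a finite set of routes. Its *event times* $0=t_0<t_1<\cdots$ are $0$, the durations $t_\gamma$, and, for each pair of routes, the last time up to which they agree. An *edge* $E$ is an interval $[t_a,t_{a+1}]$ together with a maximal set of routes that are defined and agree on $[0,t_{a+1}]$. We write $s_E=t_{a+1}-t_a$, and $\gamma\in E$ for the routes of $E$.

Two routes that agree beyond $t_a$ agree up to $t_{a+1}$. Hence a strategy on $\mathcal F$ is the same as a choice of Defender motions along each edge, each starting where the preceding one ended. This remains true if further event times are inserted.

Given vectors $m_\gamma\in\mathbb R^n$ for $\gamma\in\mathcal F$, put
$$\Delta_j(\mathcal F,m)=\sum_{\gamma\in\mathcal F}\Big(m_\gamma\cdot\big(\gamma(t_\gamma)-D_j^0\big)-\ell_j|m_\gamma|\Big)-\alpha_j\sum_E s_E\Big|\sum_{\gamma\in E}m_\gamma\Big|.\tag{2}$$
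We call $\mathcal F$ a *fork against* $D_j$ if $\Delta_j(\mathcal F,m)>0$ for some $m$.

**Theorem 1.** For every mission $\mathcal M$, exactly one side wins. The Defenders win if and only if $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_N$, where each $\mathcal M_j$ contains no fork against $D_j$. In particular, for $N=1$, the Intruder wins if and only if $\mathcal M$ contains a fork, and the Defender's winning initial positions form a closed convex set.

*Proof.* *Step 1: If the Defenders win every finite $\mathcal F\subset\mathcal M$, they win $\mathcal M$.* The space of all assignments $\gamma\mapsto(D_j^\gamma)_j$ of admissible trajectories is compact in the product of the uniform topologies, by the theorems of Arzelà–Ascoli and Tychonoff. For finite $\mathcal F$, consider the assignments that are nonanticipative on $\mathcal F$ and capture all its routes. They form a nonempty closed set. These sets have the finite intersection property, and any common point is a winning strategy.

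*Step 2: If the Defenders do not win a finite $\mathcal F$, the Intruder does.* A situation at an event time consists of the Intruder's past and the Defenders' positions. By backward induction, call a situation good if capture does not hold in it and one of the following is true:

- the past is a complete route of $\mathcal F$;
- along some next edge, every Defender motion avoids capture and ends in a good situation.

If the initial situation is good, this describes a winning finite plan. Otherwise, until capture occurs, the Defenders can answer every edge with a motion that captures or ends in a situation that is not good. These answers form a winning strategy on $\mathcal F$. Steps 1 and 2 prove that one side wins.

*Step 3: $D_j$ alone wins a finite $\mathcal F$ if and only if $\mathcal F$ is not a fork against it.* After a capture, $D_j$ can copy the Intruder's velocity. It therefore wins if and only if $(\gamma(t_\gamma))_{\gamma\in\mathcal F}$ belongs to
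$$Z=\Big\{\Big(D_j^0+\sum_{E\ni\gamma}z_E+b_\gamma\Big)_{\gamma\in\mathcal F}:\ |z_E|\le\alpha_js_E,\ |b_\gamma|\le\ell_j\Big\}.$$
The set $Z$ is compact and convex. Expression (2) equals $\sum_\gamma m_\gamma\cdot\gamma(t_\gamma)$ minus the support function of $Z$ at $m$. The claim follows by separation.

*Step 4.* If the Defenders win, let $\mathcal M_j$ be the set of routes captured by $D_j$. By Step 3 it contains no fork against $D_j$. Conversely, suppose such a cover is given, and let $\mathcal F\subset\mathcal M$ be finite. Each $D_j$ follows a winning strategy for $\mathcal F\cap\mathcal M_j$ and stands still on the other edges. The Defenders thus win $\mathcal F$, and Step 1 applies. Finally, (2) is affine in $D_j^0$, which gives the convexity statement. ∎

**Remark 2.** A single route is a fork exactly when $|\gamma(t_\gamma)-D_j^0|>\alpha_jt_\gamma+\ell_j$. This is equivalent to its safety against $D_j$, since $|\gamma(t)-D_j^0|-\alpha_jt$ decreases. Against one Defender, the entire benefit of feedback comes from cancellation among the $m_\gamma$ on shared edges.

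## IV. Two-Phase Game

Let the target region $\mathcal T$ be closed and nonempty, with nonempty complement $\Omega$, and let $\mathcal R$ be the retreat region. The mission consists of the routes that visit $\mathcal T$ and end in $\mathcal R$. Put
$$L(z,p)=\min_{q\in\mathcal T}\big(|z-q|+|q-p|\big),\qquad \tau(p)=\min_j\frac{|p-D_j^0|-\ell_j}{\alpha_j}.$$
By Remark 2, the mission contains a route safe against $\alpha$ if and only if
$$L(I^0,p)<\tau(p)\quad\text{for some }p\in\mathcal R.\tag{3}$$

We use Kirszbraun's theorem [16]: a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same Lipschitz constant.

**Theorem 2.**

(a) Suppose that $\Omega$ is convex, $I^0\in\overline\Omega$ and $\mathcal R\subset\overline\Omega$. For any team of Defenders, the Intruder wins if and only if (3) holds.

(b) Suppose that $\Omega$ is connected and not convex. For every $\alpha>1$, there are $I^0\in\Omega$, a two-point set $\mathcal R\subset\Omega$, and a position of one Defender of speed $\alpha$ and zero capture radius, such that (3) fails and the Intruder wins.

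*Proof.* (a) Condition (3) is clearly sufficient. Assume that it fails.

*Reflection.* Let $\mathcal H$ be the set of affine functions $h(z)=\kappa-\nu\cdot z$, with $|\nu|=1$, that are positive on $\Omega$. Reflection in $\{h=0\}$ is the map $\sigma_hp=p+2h(p)\nu$. For $z,p\in\overline\Omega$,
$$L(z,p)^2=\min_{h\in\mathcal H}|z-\sigma_hp|^2=|z-p|^2+4\min_{h\in\mathcal H}h(z)h(p).\tag{4}$$
Indeed, the segment from $z$ to $\sigma_hp$ meets $\{h=0\}\subset\mathcal T$, so $L(z,p)\le|z-\sigma_hp|$. Conversely, by convexity, some $h\in\mathcal H$ vanishes at an optimal $q$, and then $|z-\sigma_hp|\le|z-q|+|q-p|$.

Fix $z'\in\overline\Omega$. We claim that minimizers $h_p$ for $L(z',p)$ can be chosen so that the points $\hat p=\sigma_{h_p}p$ satisfy
$$|\hat p-\hat q|\ge|p-q|\qquad(p,q\in\overline\Omega).\tag{5}$$
If $z'\in\partial\Omega$, use a single $h$ with $h(z')=0$. If $z'\in\Omega$, take any minimizers and write $a=h_p(p)$ and $b=h_q(q)$. Optimality gives
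$$h_p(z')\,a\le h_q(z')\,h_q(p),\qquad h_q(z')\,b\le h_p(z')\,h_p(q).$$
Multiplying these yields $ab\le h_p(q)h_q(p)$. By direct expansion and the arithmetic–geometric mean inequality,
$$|\hat p-\hat q|^2-|p-q|^2=4\big(a\,h_p(q)+b\,h_q(p)-2ab\,\nu_p\cdot\nu_q\big)\ge8ab(1-\nu_p\cdot\nu_q)\ge0.$$
This proves (5).

*The Defenders' strategy.* Since (3) fails, the sets
$$\mathcal R_j=\{p\in\mathcal R:|p-D_j^0|-\ell_j\le\alpha_jL(I^0,p)\}$$
cover $\mathcal R$. Let $\pi_j(p)=p-\Pi_j(p-D_j^0)$, where $\Pi_j$ is the projection onto the ball of radius $\ell_j$ about the origin. The map $\pi_j$ is 1-Lipschitz, and
$$|\pi_j(p)-p|\le\ell_j,\qquad|\pi_j(p)-D_j^0|=(|p-D_j^0|-\ell_j)_+.$$

By Step 1 of Theorem 1, it suffices to win against finitely many routes. Add the times of their first visits to $\mathcal T$ to the event times. At every event time, and for all $p\in\mathcal R_j$, Defender $j$ will maintain
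$$|D_j-\pi_j(p)|\le\begin{cases}\alpha_jL(I,p)&\text{up to the first visit to }\mathcal T,\\ \alpha_j|I-p|&\text{from that visit on.}\end{cases}\tag{6}$$
This holds initially, and the two bounds agree at the visit.

Consider an edge of the first phase along which the Intruder goes from $z$ to $z'$, and form the points $\hat p$ for this $z'$. By (4)–(6), the assignment $z\mapsto D_j$, $\hat p\mapsto\pi_j(p)$ is well defined and $\alpha_j$-Lipschitz. Let $D_j'$ be the value at $z'$ of a Kirszbraun extension. Then
$$|D_j'-D_j|\le\alpha_j|z'-z|,\qquad |D_j'-\pi_j(p)|\le\alpha_j|z'-\hat p|=\alpha_jL(z',p).$$
So the Defender can move to $D_j'$ during this edge, and (6) is preserved. In the second phase, the same argument applies with $\hat p=p$. If the route ends at $p\in\mathcal R_j$, then (6) gives $D_j=\pi_j(p)$, which is a capture.

(b) Choose $I^0\in\Omega$ such that the closed set $S=\{p:[I^0,p]\cap\mathcal T\ne\emptyset\}$ meets $\Omega$. Since $I^0\notin S$ and $\Omega$ is connected, some $p^*\in S\cap\Omega$ is a limit of points $p\notin S$. For such $p$, let $q\in\mathcal T$ attain $L=L(I^0,p)$, and put
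$$s=|q-I^0|>0,\qquad p'=I^0+L\,(q-I^0)/s.$$
Then $p'\in S$, so $p'\ne p$, and $L(I^0,p')=L$.

As $p\to p^*$, we have $L\to|p^*-I^0|$, and every limit point of $q$ lies in $[I^0,p^*]\cap\mathcal T$. Hence $p'\to p^*$, and we can fix $p$ so that $\mathcal R=\{p,p'\}\subset\Omega$.

Since $|p-p'|\le2L$, there is a point $D^0$ at distance $\alpha L$ from both $p$ and $p'$. For this position, (3) fails. Take the two unit-speed broken lines through $q$ to $p$ and $p'$, with $m=p-D^0$ and $m'=p'-D^0$. Expression (2) equals $\alpha s\,(2\alpha L-|m+m'|)$, which is positive. The Intruder wins by Theorem 1. ∎

**Remark 3.** Inequality (5) reflects the nonnegative curvature of two copies of $\overline\Omega$ glued along their boundary. The extension step is thus an elementary relative of the theorem of Lang and Schroeder [17]. Part (b) does not depend on the rule for ties, since the fork survives a small displacement of $D^0$ toward $(p+p')/2$.

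**Remark 4.** Let $\mathcal T$ be a half-space, let $h$ be the distance to it, and assume $0<h(I^0)\le h(p)$ for all $p\in\mathcal R$. Take the payoff of [1], namely $J=\min_th(\gamma(t))$ for routes ending in $\mathcal R$, and $J=+\infty$ otherwise. Applying Theorem 2(a) and (4) to the targets $\{h\le d\}$, $0\le d\le h(I^0)$, gives
$$V=\inf_{\substack{p\in\mathcal R\\ \tau(p)>|p-I^0|}}\ \frac12\Big(h(I^0)+h(p)-\sqrt{\tau(p)^2-|p-I^0|^2+\big(h(p)-h(I^0)\big)^2}\Big)_+ .$$
For one Defender with point capture and two half-planes, this is the minimization solved in [1].

## V. General Missions: The Effective Speed

Theorem 2(b) shows that the open-loop solution can fail with only two phases. We now determine the largest possible failure, measured in Defender speed.

### A. A Line-of-Sight Strategy

For $0\le x<1$, let
$$G(x)=\sqrt{\frac{\operatorname{artanh}x}{x}}=\Big(1+\frac{x^2}3+\frac{x^4}5+\cdots\Big)^{1/2}.$$
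This function is smooth and increasing, and $\beta(\alpha)=\alpha/G(1/\alpha)$. Let $\chi:[0,\infty)\to[0,1)$ be the inverse of $x\mapsto xG(x)$. Define
$$F(z,t)=\chi(t/|z|)\,z,\qquad F(0,t)=0.$$

**Lemma 1.** If $t,t'\ge0$ and $|z-z'|\le|t-t'|$, then $|F(z,t)-F(z',t')|\le|t-t'|$.

*Proof.* The map $F$ is continuous, including at $z=0$, because $|F(z,t)|\le|z|$. After a small common translation, we may therefore assume that $[z,z']$ misses the origin. Traverse this segment uniformly between the two times. Let $r$ be the distance from the origin and $w$ the transverse speed, so that $\dot r^2+w^2\le1$.

Put $x=\chi(t/r)$ and $y=xr=|F|$. Differentiating $t=yG(y/r)$ gives
$$1=a\dot y-b\,x\dot r,\qquad a=G+xG',\quad b=xG'.$$
Moreover, $a^2-b^2=(xG^2)'=1/(1-x^2)$. Hence
$$\frac{\dot y^2-x^2\dot r^2}{1-x^2}=(a\dot y-bx\dot r)^2-(b\dot y-ax\dot r)^2\le1.$$
It follows that $|\dot F|^2=\dot y^2+x^2w^2\le1-x^2+x^2(\dot r^2+w^2)\le1$. ∎

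**Theorem 3.** The strategy
$$D_j(t)=D_j^0+\alpha_jF\big(I(t)-D_j^0,\,t\big)\tag{7}$$
is admissible, and it captures every route that is not safe against $\beta=(\beta(\alpha_1),\dots,\beta(\alpha_N))$. Consequently, for every mission $\mathcal M$:

- if $\mathcal M$ contains a route safe against $\alpha$, the Intruder wins;
- if $\mathcal M$ contains no route safe against $\beta$, the Defenders win with (7).

For every payoff,
$$V^{\rm ol}(\beta)\le V\le V^{\rm ol}(\alpha).$$

*Proof.* We drop the index $j$. Admissibility follows from Lemma 1 and $F(z,0)=0$.

Suppose that a route is not captured, and put $r=|I-D^0|$. Then $r>0$ throughout, since $r=0$ would give $D=I$. With $x=\chi(t/r)$, we have
$$I-D=(1-\alpha x)(I-D^0).$$
The continuous function $(1-\alpha x)r$ is initially positive, and its absolute value always exceeds $\ell$. Hence $(1-\alpha x)r>\ell$ throughout. In particular $x<1/\alpha$, and
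$$t=xr\,G(x)<\frac{r-\ell}{\alpha}\,G(1/\alpha)=\frac{r-\ell}{\beta(\alpha)}.$$
This is (1) for the speed $\beta(\alpha)$. The other statements follow from the definitions. ∎

**Remark 5.** Rule (7) uses only the time and the Intruder's current position. A Defender needs no knowledge of the mission, of the other Defenders, or of the Intruder's velocity. Both tests in Theorem 3 are path-planning problems for one agent in $\mathbb R^n$, whatever the value of $N$. For ordered targets, they are problems of the type solved in [9], [10].

### B. Optimality of the Effective Speed

No strategy can guarantee a larger speed than $\beta(\alpha)$, even one designed for the mission at hand.

**Theorem 4.** Let $\alpha>1$, $\ell\ge0$ and $c>\beta(\alpha)$. There are initial positions and finite sets $\mathcal T_1,\dots,\mathcal T_k$ in a plane with the following property. In the mission of visiting $\mathcal T_1,\dots,\mathcal T_{k-1}$ in order and then retreating to $\mathcal T_k$, the Intruder wins against one Defender of speed $\alpha$ and capture radius $\ell$, although no route of the mission is safe against $c$.

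*Proof.* We first take $\ell=0$. Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$ in a fixed plane, and let $D^0=0$ and $I^0=\mathbf e(0)$.

*Step 1: Two spirals.* For $t\ge0$, define the smooth functions
$$r=\sqrt{t\coth t},\qquad y=\sqrt{t\tanh t},\qquad x=y/r=\tanh t.$$
We have $r(0)=1$, $y(0)=0$ and $\dot y>0$. From $\tanh t\le t\le\sinh t\cosh t$ we obtain
$$0\le2r\dot r=\coth t-\frac{t}{\sinh^2t}\le\tanh t,$$
so $r\ge1$ and $0\le\dot r\le1/2$. Define $\theta(0)=0$ and $\dot\theta=\sqrt{1-\dot r^2}/r>0$, and put
$$X=r\,\mathbf e(\theta),\qquad Y=y\,\mathbf e(\theta).$$

The curve $X$ has unit speed. Differentiating $y=xr$ and $ry=t$ gives
$$\dot y-x\dot r=r(1-x^2),\qquad \dot y+x\dot r=1/r.$$
Hence $|\dot Y|^2=\dot y^2+x^2(1-\dot r^2)=1$.

Write $\dot Y=\mathbf e(\varphi)$ with $\varphi=\theta+\psi$, where $\cos\psi=\dot y$ and $\sin\psi=y\dot\theta$. Then $\psi(0)=0$, and $0<\psi<\pi/2$ for $t>0$. Moreover, for $t>0$,
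$$1-\dot\varphi\,y\sin\psi=\tfrac12\frac{d^2}{dt^2}|Y|^2=\frac{1-t\tanh t}{\cosh^2t}<1.$$
Thus the heading $\varphi$ is increasing.

*Step 2: Inscribed polygons.* At $t^*=\operatorname{artanh}(1/\alpha)$ we have $r(t^*)/t^*=\beta(\alpha)<c$. Choose $0<\bar t<t^*$ and $\alpha'>\alpha$ such that
$$r(\bar t)<c\,\bar t,\qquad \alpha'\tanh\bar t<1.$$
For a large integer $M$, let $\delta=\pi/M$, and define $t_i$ by $\theta(t_i)=i\delta$. Let $k$ be the largest index with $t_k\le\bar t$. Write
$$r_i=r(t_i),\qquad y_i=y(t_i),\qquad s_i=|X(t_i)-X(t_{i-1})|.$$
As $M\to\infty$, the mesh tends to zero, and the ratios of chord length to arc length tend to one uniformly. For large $M$, therefore,
$$r_k\le c\sum_{i=1}^ks_i,\qquad \alpha'|Y(t_i)-Y(t_{i-1})|\ge\alpha s_i\quad(1\le i\le k).\tag{8}$$

The chord $Y(t_i)-Y(t_{i-1})$ has a heading $\varphi_i\in[\varphi(t_{i-1}),\varphi(t_i)]$. At $Y(t_i)$, the incoming and outgoing chords make the angles
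$$\psi_i^-=\varphi_i-i\delta\quad(i\ge1),\qquad\psi_i^+=\varphi_{i+1}-i\delta\quad(i<k)$$
with $\mathbf e(i\delta)$. These angles are uniformly close to $\psi(t_i)$, so $|\psi_i^\pm|\le\bar\psi$ for some $\bar\psi<\pi/2$. The incoming chord has transverse component $y_{i-1}\sin\delta\ge0$, and $\varphi_i\le\varphi_{i+1}$. Consequently,
$$0\le\psi_i^-\le\psi_i^+\le\bar\psi\qquad(1\le i<k).\tag{9}$$

*Step 3: The mission.* For $0\le i\le k$, let
$$\mathcal T_i=\{r_i\,\mathbf e(j\delta):j\in\mathbb Z,\ j\equiv i\ (\mathrm{mod}\ 2)\}.$$
These are the vertex sets of concentric regular $M$-gons, and $I^0\in\mathcal T_0$. The polar angles of points in consecutive sets differ by an odd multiple of $\delta$, so $\operatorname{dist}(\mathcal T_{i-1},\mathcal T_i)=s_i$. Every route of the mission thus lasts at least $\sum_is_i$ and ends at distance $r_k$ from $D^0$. By (8), none is safe against $c$.

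*Step 4: The Intruder's plan.* The Intruder keeps track of an auxiliary point $P$. Whenever the Intruder is at $r_i\mathbf e(\omega)\in\mathcal T_i$, this point is $P=\alpha'y_i\mathbf e(\omega)$. The Intruder chooses a sign and runs straight to $r_{i+1}\mathbf e(\omega\pm\delta)$ in time $s_{i+1}$. Meanwhile, $P$ moves uniformly to $\alpha'y_{i+1}\mathbf e(\omega\pm\delta)$. Its direction is $v^\pm=\mathbf e(\omega\pm\psi_i^+)$, and by (8) its speed is at least $\alpha$.

We claim that the signs can be chosen so that
$$(D-P)\cdot v\le0\tag{10}$$
at all times, where $v$ is the current direction of $P$. Initially $D=P$, so either sign will do. Inequality (10) persists along each segment, because $\dot D\cdot v\le\alpha\le\dot P\cdot v$.

On arrival in $\mathcal T_i$, the direction $v$ is one of $\mathbf e(\omega\pm\psi_i^-)$. By (9), it is a nonnegative combination of $v^+$ and $v^-$. Hence (10) holds with at least one of $v^\pm$ in place of $v$. The Intruder observes $D$ and takes that sign, which proves the claim.

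By (10), $|I-D|\ge(I-P)\cdot v$. The right side is affine in time on each segment. Its values at the endpoints have the form $(r_i-\alpha'y_i)\cos\psi_i^\pm$. Therefore, throughout the play,
$$|I-D|\ge(1-\alpha'\tanh\bar t)\cos\bar\psi>0,$$
and the Intruder wins.

For $\ell>0$, dilate space and time until this lower bound exceeds $\ell$. Step 3 is unaffected. ∎

### C. Environments with Obstacles

The definitions of Section II make sense in any geodesic metric space, with its distance used throughout. Such a space is CAT(0) if distances between points on the sides of a geodesic triangle never exceed the corresponding distances in the Euclidean triangle with the same side lengths. A simple polygon with its shortest-path distance is an example. See [18] for earlier use of this comparison in pursuit problems.

**Theorem 5.**

(a) In a CAT(0) space, a Defender of speed $\alpha>1$ has a strategy that captures every route not safe against $\beta(\alpha)$.

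(b) In any geodesic space, a Defender of speed $\alpha>2$ has a strategy that captures every route not safe against $\alpha-2$.

(c) Let $\alpha>1$ and $c>\max\{\alpha-2,0\}$. There is a mission on a finite metric graph that the Intruder wins against one Defender of speed $\alpha$ and zero capture radius, although none of its routes is safe against $c$.

*Proof.* Write $r(t)=\operatorname{dist}(D^0,I(t))$.

(a) Until capture, place $D(t)$ at the fraction $\alpha\chi(t/r(t))$ of the geodesic from $D^0$ to $I(t)$. For two times $t,t'$, take a Euclidean comparison triangle $0,z,z'$ for $D^0,I(t),I(t')$. The points corresponding to $D(t)$ and $D(t')$ are $\alpha F(z,t)$ and $\alpha F(z',t')$. Lemma 1 shows that $D$ is $\alpha$-Lipschitz. The proof of Theorem 3 then applies.

(b) The Defender runs to $I^0$ along a geodesic and then follows the Intruder's track at full speed. Before capture,
$$\ell<\operatorname{dist}(I,D)\le r(0)+t-\alpha t\le r(t)-(\alpha-2)t.$$

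(c) Let $\mu=\max\{\alpha-1,1\}$, and choose a rational $d$ with $1/(1+c)\le d<1/\mu$. Take a complete binary tree of total depth $1$ with edges of a small length $\varepsilon$, where $1/\varepsilon$ and $d/\varepsilon$ are integers. Identify all its leaves into one point $D^0$. The Intruder starts at the root and must end at depth $d$. No such route is safe against $c$, because $1-d\le cd$.

The Intruder descends at full speed. At each vertex it takes a branch that does not contain the Defender, where $D^0$ is counted in neither branch.

Suppose it is captured at time $t\le d$. Let $t_0$ be the last earlier time at which the Defender is at $D^0$. From then on, the Defender moves within the tree, starting from some leaf $\lambda$. At the first multiple of $\varepsilon$ after $t_0$, it is within $\alpha\varepsilon<1-d$ of $\lambda$. If a branch toward $\lambda$ is available then, it contains the Defender, and the Intruder avoids it.

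Thus the Intruder's path shares a length of at most $t_0+\varepsilon$ with the path from the root to $\lambda$. It follows that $\alpha(t-t_0)\ge1+t-2(t_0+\varepsilon)$. Hence
$$1-2\varepsilon\le(\alpha-1)(t-t_0)+t_0\le\mu d,$$
which is false for small $\varepsilon$. ∎

## VI. Numerical Examples

Under parallel navigation [3], a Defender keeps the line of sight parallel to its initial direction and advances along it at a rate of at least $\sqrt{\alpha^2-1}$. That classical strategy therefore gives a version of Theorem 3 with $\sqrt{\alpha^2-1}$ in place of $\beta(\alpha)$. The two speeds compare as follows.

| $\alpha$ | 1.2 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $\beta(\alpha)$ | 1.000 | 1.365 | 1.908 | 2.942 | 4.966 |
| $\sqrt{\alpha^2-1}$ | 0.663 | 1.118 | 1.732 | 2.828 | 4.899 |

For large $\alpha$, we have $\beta(\alpha)^2=\alpha^2-\tfrac13+O(\alpha^{-2})$. At $\alpha=3$, open-loop planning decides every mission in $\mathbb R^n$ up to a change of less than 2% in the Defenders' speed.

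Next, consider one Defender with $\alpha=2$ and $\ell=0$, and let
$$I^0=(0,-1),\quad\mathcal T=\{(0,0)\},\quad\mathcal R=\{(\pm1,0)\},\quad D^0=(0,H),\quad H\ge\sqrt3.$$
A route safe against $\alpha$ exists exactly when $H>\sqrt{15}\approx3.873$. Theorem 3 shows that rule (7) wins when $H\le\sqrt{4\beta(2)^2-1}\approx3.683$.

The true barrier is $H=2+\sqrt3\approx3.732$. Above it, the two shortest routes form a fork, since $m_\pm=(\pm1,-\sqrt3)$ gives $\Delta=2\sqrt3\,(H-2-\sqrt3)$. At or below it, the Defender reaches $(0,\sqrt3)$ by time 1 and waits there until the target is visited. It then maintains the second bound in (6).

## VII. Conclusion

For faster Defenders with simple motion in $\mathbb R^n$, the feedback solution of every mission lies between the open-loop solutions for the speeds $\alpha_j$ and $\beta(\alpha_j)$, and $\beta$ is the best function with this property. The winner is characterized exactly by forks, although that condition is variational and does not give a closed form in general. In the two-phase game, single routes suffice when the complement of the target is convex and contains the initial position and the retreat region. The missions in Theorem 4 use more stages as $c$ approaches $\beta(\alpha)$, and the optimal speed for a fixed number of stages remains open.
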